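\documentclass[leqno, 12pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\HA}{\mathrm{HA}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\DNS}{\mathrm{DNS}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}

\begin{document}

\title{Classical truth and the $\omega$-rule in the Lindenbaum algebra of Heyting arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The models of Lewitzka's logics $EL3$--$EL5$ are Heyting algebras in which intuitionistic truth is the top element, while classical truth is an ultrafilter supplied from outside. We ask whether, in arithmetic, this ultrafilter can be read off from the algebra. Let $T$ be a consistent extension of Heyting arithmetic by an r.e.\ set of negated sentences, such as $\HA$ itself or $\HA$ with the double negation shift $\DNS$. Let $H_T$ be its algebra of sentences, ordered by provable implication. We prove that refutation by the $\omega$-rule is first-order definable in $H_T$. As a consequence, one first-order condition singles out true arithmetic among all ultrafilters of $H_{\HA+\DNS}$, and among the ultrafilters of $H_\HA$ that contain $\PA$. Our main result is a rigidity theorem: every isomorphism between two algebras $H_T$ sends each $\forall$-free sentence to itself, up to an $\omega$-inconsistent sentence. If both theories prove $\DNS$, this holds for all sentences. In particular, every automorphism of $H_{\HA+\DNS}$ preserves classical truth.
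\end{abstract}

\section{Introduction}

Lewitzka \cite{lewjlc, lewigpl, lewapal} combines classical and intuitionistic logic in modal systems where $\square\varphi$ says that $\varphi$ has a proof. The epistemic systems of \cite{lewigpl} are organized around three notions of decreasing strength: intuitionistic truth, knowledge and classical truth. A model interprets them, in a Heyting algebra with the disjunction property, by the top element, a set $\mathit{BEL}$ and an ultrafilter $\mathit{TRUE}$. Only the first of these belongs to the algebra. Any ultrafilter can serve as $\mathit{TRUE}$, so the semantics leaves open how much the structure of proofs has to say about classical truth.

The question becomes definite when the propositions are the sentences of arithmetic, ordered by provable implication. Suppose that we are shown this partial order with all labels erased. We see no numerals, no quantifiers and no provability operator. Can we tell which points are true? Can we tell what a point says? For Peano arithmetic $\PA$ both answers are as negative as they can be. Its Lindenbaum algebra is the countable atomless Boolean algebra, whose automorphisms act transitively on the undecided sentences and on the ultrafilters. By a theorem of Pour-El and Kripke \cite{poukri}, all consistent r.e.\ extensions of $\PA$ even have recursively isomorphic algebras.

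We show that intuitionistic provability behaves in the opposite way. The results are simplest for $\HA+\DNS$, where $\DNS$ is the scheme $\forall x\neg\neg\varphi\rightarrow\neg\neg\forall x\varphi$. This theory fits the semantics of \cite{lewigpl} exactly: it has the disjunction property, and the ultrafilters of its Lindenbaum algebra $H$ are the completions of $\PA$. We prove the following.\\

\noindent (I) The $\omega$-rule is first-order definable in the partial order $H$. In particular, so is the set of sentences $\varphi$ for which $\PA+\varphi$ is $\omega$-consistent (Theorem \ref{omega}).\\
(II) True arithmetic is the only ultrafilter of $H$ that satisfies a certain first-order condition. The true sentences are also defined by a recursive set of first-order formulas, though by no single one (Theorems \ref{implicit} and \ref{type}).\\
(III) For every automorphism $\alpha$ of $H$ and every sentence $\varphi$, the theory $\PA+\neg(\varphi\leftrightarrow\alpha\varphi)$ is $\omega$-inconsistent (Theorem \ref{rigid}, Corollary \ref{auto}).\\

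By (III), the position of a sentence in the order determines its classical content up to a single application of the $\omega$-rule, however many quantifiers it has. We prove the corresponding theorems for all consistent extensions of $\HA$ by r.e.\ sets of negated sentences, and (III) for isomorphisms between different theories. Without $\DNS$ there are non-classical ultrafilters, and a restriction appears. For $\HA$ itself, the uniqueness in (II) holds among the ultrafilters containing $\PA$, and the rest of (II) and (III) is proved for $\forall$-free sentences. Every sentence is classically equivalent to one of these.

The closest precedent we know is Friedman's theorem \cite{fri} that an r.e.\ extension of $\HA$ with the disjunction property has the numerical existence property. There, too, a fact about the lattice yields a fact about numbers. It cannot distinguish ultrafilters, which all have the disjunction property and are never r.e. Subalgebras of the Lindenbaum algebra of $\HA$ were studied by de Jongh and Visser \cite{jonvis}, and Visser \cite{vis99} proved that the admissible propositional rules of $\HA$ are just those of intuitionistic logic; see also \cite{bekvis}. On the classical side, Shavrukov \cite{sha93, sha97} and Kolmakov \cite{kol} obtained non-isomorphism theorems for Lindenbaum algebras with an added provability operator. Engler and Zayton \cite{engzay} study rigidity under self-interpretations, which respect quantifiers by definition. Our isomorphisms are only assumed to preserve the order. Arithmetical semantics for logics related to Lewitzka's are given in \cite{pro, onover}.

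There are two main steps. First, the double negation shift is provable below any given number. A nonstandard number therefore yields a shift for all standard indices at once. We express this, for negation relative to an arbitrary proposition, by inequalities in the algebra. Conversely, we extract a nonstandard number from any solution of those inequalities. Second, we show that an isomorphism maps the numerical instances of a formula, up to double negation, to the numerical instances of another formula. Together these facts force an isomorphism to commute with the existential quantifier modulo the $\omega$-rule.

\section{Deductive systems}

We formulate $\HA$ in the language $0,S,+,\cdot$ with finitely many basic axioms and the induction scheme, and put $\neg\varphi:=\varphi\rightarrow\bot$. Tuples, finite sets and syntax are coded as usual, and primitive recursive functions are used as abbreviations. The letters $n,m$ always denote natural numbers, which we identify with their numerals. The code of the instance of $\varphi$ at the numerals for $\vec x$ is written $\gn{\varphi(\dot{\vec x})}$. A formula is \textit{$\forall$-free} if it is built from atomic formulas and $\bot$ by $\wedge,\vee,\rightarrow,\exists$. Replacing each $\forall$ in $\varphi$ with $\neg\exists\neg$ gives a $\forall$-free formula $\varphi^\exists$. It is equivalent to $\varphi$ in $\PA$, and already in $\HA$ if $\varphi$ is \textit{negative}, i.e.\ contains neither $\vee$ nor $\exists$.

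\begin{definition}
A $\neg$-extension is a consistent theory axiomatized over $\HA$ by an r.e.\ set of sentences of the form $\neg\varphi$.
\end{definition}

Thus $\HA$ is a $\neg$-extension. So is
\begin{equation*}
C^{\neg\neg}:=\HA+\{\neg\neg\varphi\mid \varphi\text{ a sentence},\ C\vdash\varphi\},
\end{equation*}
for every consistent r.e.\ extension $C$ of $\PA$ in the same language. Clearly, $C^{\neg\neg}\vdash\neg\neg\varphi$ iff $C\vdash\varphi$. Since $\DNS$ is equivalent to the set of sentences $\neg\neg\forall\vec x(\psi\vee\neg\psi)$, we have $\PA^{\neg\neg}=\HA+\DNS$. \textit{From now on, $S$ and $T$ denote $\neg$-extensions.}

We use the following standard facts.\\

\noindent (F1) $\HA$ satisfies the diagonal lemma and verifies the $\Sigma_1$-completeness of a finite fragment of itself. For each total recursive $f$ there is a formula $G$ with $\HA\vdash G(n,v)\leftrightarrow v=f(n)$ for all $n$.\\
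(F2) For each finite set $F$ of sentences provable in $T$ and each formula $\varphi(x)$, we have $T\vdash\Prov_F(\gn{\varphi(\dot x)})\rightarrow\varphi(x)$. This is the essential reflexivity of $\HA$ (see \cite{tro, vis02}).\\
(F3) If a new root with domain $\mathbb N$ is placed below a disjoint union of Kripke models of $\HA$, the result is a Kripke model of $\HA$ (Smory\'nski \cite{smo}).\\

In (F3), a negated sentence forced in all the given models is forced at the new root. Hence (F3) holds for $T$ as well, and $T$ has the disjunction property.

Our first lemma provides mutually exclusive sentences, each conservative for a prescribed family of negations. It adapts the usual construction of partially conservative sentences \cite{gua}.

\begin{lemma}\label{markers}
For every formula $\kappa(u)$ there is a formula $\theta(x)$ such that\\
(a) $T\vdash\theta(x)\wedge\theta(y)\rightarrow x=y$ and $T\vdash\neg\neg\exists x\theta(x)$;\\
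(b) for all $n,m$: if $T\vdash\theta(n)\rightarrow\neg\kappa(m)$, then $T\vdash\neg\kappa(m)$.
\end{lemma}

\begin{proof}
Use a primitive recursive proof predicate for $T$. By the diagonal lemma, choose $\theta$ with
\begin{equation*}
\HA\vdash\theta(x)\leftrightarrow\exists p\,\big(W(p)\wedge\forall q<p\,\neg W(q)\wedge x=(p)_1\big)\vee\big(\neg\exists p\,W(p)\wedge x=0\big).
\end{equation*}
Here $W(p):=R(p)\wedge\kappa((p)_2)$, and $R(p)$ says that $(p)_0$ is a $T$-proof of the instance of $\theta(x)\rightarrow\neg\kappa(u)$ at $x=(p)_1$, $u=(p)_2$. Uniqueness in (a) follows from trichotomy. From $\neg\exists x\theta(x)$ we get $\forall p\neg W(p)$ by course-of-values induction, hence $\theta(0)$, a contradiction. This proves (a).

We show $T\vdash\neg W(l)$ by external induction on the natural number $l$. If $R(l)$ is false, this is clear. Otherwise $T\vdash\theta(n)\rightarrow\neg\kappa(m)$, where $n=(l)_1$ and $m=(l)_2$. By the induction hypothesis, $T\vdash W(l)\rightarrow\theta(n)\wedge\kappa(m)$. So $T\vdash\neg W(l)$. Under the hypothesis of (b) there is an $l$ with $T\vdash W(l)\leftrightarrow\kappa(m)$, and (b) follows.
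\end{proof}

Fix a sentence $\chi$, and let $\Delta$ be the finite set of subformulas of $\chi$ and of the basic axioms. We introduce operators $K_j$, where $j$ is a variable. One may think of an agent who accepts $\theta(j)$, the true instances of formulas in $\Delta$, and as much of $T$ as is consistent with these. The last device is Feferman's \cite{fef}.

\begin{lemma}\label{agents}
There are a formula $\theta(x)$ satisfying Lemma \ref{markers} (a) and a formula $P(j,v)$ such that the following hold for $K_j\varphi(\vec x):=P(j,\gn{\varphi(\dot{\vec x})})$.\\
(K1) If $T\vdash\varphi$, then $T\vdash\forall j\,K_j\varphi$.\\
(K2) $T\vdash K_j(\varphi\rightarrow\psi)\rightarrow(K_j\varphi\rightarrow K_j\psi)$.\\
(K3) $T\vdash\varphi\rightarrow K_j\varphi$, if $\varphi$ is quantifier-free or belongs to $\Delta$.\\
(K4) $T\vdash\forall j\,K_j\theta(j)$.\\
(K5) $T\vdash\neg K_n\bot$, for every $n$.
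\end{lemma}

\begin{proof}
Enumerate $\Delta$ as $\delta_1,\dots,\delta_N$ and put
\begin{equation*}
\Gamma(s):=\forall u\in s\,\bigvee_{l=1}^N\exists\vec x\,\big(u=\langle l,\vec x\rangle\wedge\delta_l(\vec x)\big).
\end{equation*}
Let $T_0\subseteq T_1\subseteq\dots$ be a primitive recursive, verifiably increasing sequence of finite sets of sentences whose union axiomatizes $T$. We take $T_0$ large enough to be verifiably $\Sigma_1$-complete and to prove the following finitely many theorems of $\HA$:
\begin{equation*}
\Gamma(\varnothing),\qquad\Gamma(s\cup t)\leftrightarrow\Gamma(s)\wedge\Gamma(t),\qquad\Gamma(\{\langle l,\vec x\rangle\})\leftrightarrow\delta_l(\vec x).
\end{equation*}
Writing $\dot\rightarrow$ for implication on codes, define
\begin{equation*}
Q(p,v):=\exists s\,\big(\Gamma(s)\wedge\Prov_{T_p}(\gn{\Gamma(\dot s)}\mathbin{\dot\rightarrow}v)\big).
\end{equation*}
By (F2), $T\vdash Q(m,\gn{\varphi})\rightarrow\varphi$ for each $m$ and each sentence $\varphi$. Apply Lemma \ref{markers} to $\kappa(u):=Q((u)_0,(u)_1)$ to obtain $\theta$, and put $\Con(j,p):=\neg Q(p,\gn{\neg\theta(\dot j)})$. For all $n,m$ we have $T\vdash\theta(n)\rightarrow\Con(n,m)$. So Lemma \ref{markers} (b) gives
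\begin{equation}\label{con}
T\vdash\Con(n,m).
\end{equation}
Finally, define
\begin{equation*}
P(j,v):=\exists p\,\big((p\le j\vee\Con(j,p))\wedge Q(p,\gn{\theta(\dot j)}\mathbin{\dot\rightarrow}v)\big).
\end{equation*}

(K1): Choose $m$ with $T_m\vdash\varphi$. The instances of \eqref{con} with $n<m$ give $T\vdash\forall j(m\le j\vee\Con(j,m))$. Take $p=m$ and $s=\varnothing$.\\
(K2): Take the larger of the two witnesses $p$ and the union of the two witnesses $s$.\\
(K3), (K4): Take $p=0$. For $\delta_l(\vec x)$ take $s=\{\langle l,\vec x\rangle\}$, and otherwise $s=\varnothing$.\\
(K5): $K_n\bot$ provides $p$ with $Q(p,\gn{\neg\theta(n)})$. This excludes $\Con(n,p)$, so $p\le n$. Then $Q(n,\gn{\neg\theta(n)})$, contrary to \eqref{con}.
\end{proof}

Next we describe, inside $T$, a Kripke model with an infinite chain of nodes $0\le1\le2\le\dots$. Above node $i$ lie the actual world and the theories of the agents $j\ge i$. This is a variant, with a chain in place of a single root, of the formalized slash translations in \cite{vis82, vis02}. Put $[i]\varphi:=\varphi\wedge\forall j\ge i\,K_j\varphi$ and define formulas $i\Vdash\varphi$, with $i,j,k$ fresh, by
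\begin{equation*}
\begin{split}
i\Vdash\varphi\ &:=\ \varphi,\text{ if $\varphi$ is atomic or $\bot$}\\
i\Vdash\varphi*\psi\ &:=\ (i\Vdash\varphi)*(i\Vdash\psi),\text{ for }*\in\{\wedge,\vee\}\\
i\Vdash\exists x\varphi\ &:=\ \exists x\,(i\Vdash\varphi)\\
i\Vdash\varphi\rightarrow\psi\ &:=\ [i](\varphi\rightarrow\psi)\wedge\forall k\ge i\,\big((k\Vdash\varphi)\rightarrow(k\Vdash\psi)\big)\\
i\Vdash\forall x\varphi\ &:=\ [i]\forall x\varphi\wedge\forall x\,(i\Vdash\varphi).
\end{split}
\end{equation*}
We call $\theta$, $K_j$ and $\Vdash$ the \textit{chain construction for $\chi$}. By (K1)--(K3), applied to equations $x=t$, the operators $K_j$ commute with substitution of terms up to provable equivalence. Hence so does $\Vdash$.

\begin{lemma}\label{chain}
(a) $T\vdash i\le k\wedge(i\Vdash\varphi)\rightarrow(k\Vdash\varphi)$.\\
(b) $T\vdash(i\Vdash\varphi)\rightarrow[i]\varphi$.\\
(c) $T\vdash(i\Vdash\varphi)\leftrightarrow\varphi$, for $\varphi\in\Delta$ and in particular for $\varphi=\chi$.\\
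(d) If $T\vdash\varphi$, then $T\vdash\forall i\,(i\Vdash\varphi)$.
\end{lemma}

\begin{proof}
By (K1) and (K2), the operator $[i]$ preserves conjunctions and $T$-provable implications. Items (a) and (b) now follow by induction on $\varphi$, with (K3) for the atomic case of (b). Item (c) also follows by induction, since (K3) makes $[i]\varphi$ equivalent to $\varphi$ for $\varphi\in\Delta$.

For (d), consider natural deduction for $T$, with induction as a rule and with the equality rules restricted to atomic formulas. We show by induction on a derivation of $\varphi$ from assumptions $\Phi$ that $T\vdash(i\Vdash\bigwedge\Phi)\rightarrow(i\Vdash\varphi)$. Assume $i\Vdash\bigwedge\Phi$. By (b) we have $[i]\bigwedge\Phi$, and so $[i]\varphi$. This supplies the first conjunct whenever $\varphi$ is an implication or a universal formula. The second conjunct follows, for $\rightarrow$-introduction, from (a) and the induction hypothesis at $k\ge i$. For $\forall$-introduction it follows by generalization. For the induction rule with formula $\psi$, it follows by induction in $T$ on the formula $i\Vdash\psi$. The other logical rules are immediate. The basic axioms are forced by (c). An axiom $\neg\psi$ is forced because $k\Vdash\psi$ implies $\psi$ by (b), and hence implies $\bot$.
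\end{proof}

As a first application, the sentences decided by a given assumption are all equivalent, under that assumption, to instances of one formula. We need this with an extra disjunct.

\begin{lemma}\label{bounded}
For every sentence $\chi$ there is a formula $\beta(v)$ such that, for all sentences $\delta$ and $\psi$,
\begin{equation*}
T\vdash\chi\rightarrow\delta\vee\psi\vee\neg\psi\quad\Longrightarrow\quad T\vdash\chi\rightarrow\delta\vee(\psi\leftrightarrow\beta(\gn{\psi})).
\end{equation*}
\end{lemma}

\begin{proof}
Take the chain construction for $\chi$ and let $\beta(v):=P(0,v)$. Argue in $T+\chi$. By Lemma \ref{chain} (c) and (d), node $0$ forces $\delta$, $\psi$ or $\neg\psi$. By (b) we get $\delta$, or $\psi\wedge K_0\psi$, or $\neg\psi\wedge K_0\neg\psi$. In the last case $\neg K_0\psi$ holds by (K2) and (K5).
\end{proof}

\section{Algebraic semantics}

Let $H_T$ be the Heyting algebra of sentences modulo $T$-provable equivalence, with bounds $0$ and $1$. We use a sentence as a name for its class and, where a sentence is required, let a class stand for any of its representatives. So $a\le b$ means $T\vdash a\rightarrow b$. The Heyting operations are first-order definable from $\le$. We write $a\approx b$ for $\neg a=\neg b$, and $a\oplus b$ for $\neg(a\leftrightarrow b)$. The relation $\approx$ is a congruence, its quotient is a Boolean algebra with symmetric difference $\oplus$, and $a\approx0$ only if $a=0$. If $T$ proves $\DNS$, then $\varphi\approx\varphi^\exists$ for every sentence $\varphi$.

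An ultrafilter, i.e.\ a maximal proper filter, is prime and contains exactly one of $a$ and $\neg a$, for each $a$. Let $\mathit{TRUE}$ be an ultrafilter of $H_T$ and $\mathit{BEL}\subseteq\mathit{TRUE}$ a filter. Put $f_\square(1)=1$ and $f_\square(a)=0$ for $a\neq1$. Put $f_K(a)=\neg\neg a$ for $a\in\mathit{BEL}$ and $f_K(a)=0$ otherwise. Since $T$ has the disjunction property, this is an $EL5$-model in the sense of \cite[Section 3]{lewigpl}. If $T$ is $\HA$ or $\HA+\DNS$, we may let $\mathit{BEL}$ consist of the theorems of $\PA$. Then every completion $V$ of $\PA$ is admissible as $\mathit{TRUE}$, and we call the resulting model $\mathcal M_T(V)$. In order to recognize the intended $V$, we compare a syntactic notion with an algebraic one.

\begin{definition}
For an ideal $J$ of $H_T$, let $\omega(J)$ be the set of all $a$ for which there is a formula $\varphi(x)$ with $a\le\neg\neg\exists x\varphi(x)$ and $\varphi(n)\in J$ for all $n$. The elements of $I_T:=\omega(\{0\})$ are called $\omega$-inconsistent.
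\end{definition}

If $J$ collects the sentences refuted so far, then $\omega(J)$ collects those refuted after one more use of the $\omega$-rule. It is an ideal, contains $J$ and is closed under $\neg\neg$. Replacing $\varphi$ with $a\wedge\varphi$ shows that $a\in I_T$ iff, for some $\varphi$, the theory $T+a$ proves $\neg\neg\exists x\varphi(x)$ and every $\neg\varphi(n)$. For $T=C^{\neg\neg}$, this says that $C+a$ is $\omega$-inconsistent in G\"odel's sense.

\begin{definition}
Let $J$ be a subset of a Heyting algebra. An element $h$ overspills $J$ if for every element $r$ there is an element $d$ such that\\
(O1) $h\wedge(d\rightarrow r)\le r$;\\
(O2) whenever $b\le r\le b\vee\neg b$, there is $c\in J$ with $h\wedge d\le c\vee\neg b\vee(\neg b\rightarrow r)$.
\end{definition}

This is a first-order condition in $\le$ and a predicate for $J$. Read $a\rightarrow r$ as a negation of $a$. Then (O1) says that the double negation of $d$ holds under $h$. Condition (O2) says that $d$ implies a whole family of instances of \textit{tertium non datur}, each with an exception in $J$.

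\begin{theorem}[Definability of the $\omega$-rule]\label{omega}
Let $T$ be a $\neg$-extension, $J$ an ideal of $H_T$ and $a\in H_T$. Then $a\in\omega(J)$ if and only if $a\le\neg\neg h$ for some $h$ that overspills $J$.
\end{theorem}

\begin{proof}
Suppose that $\varphi(n)\in J$ for all $n$. We show that $h:=\exists u\varphi(u)$ overspills $J$. Given $r$, apply Lemma \ref{bounded} with $\chi=r$ and $\delta=\bot$, and put $\xi(v):=r\wedge\beta(v)$. Every $b$ with $b\le r\le b\vee\neg b$ equals $\xi(n)$ for some $n$. Define
\begin{equation*}
\tau(v):=\neg\xi(v)\vee(\neg\xi(v)\rightarrow r),\qquad d:=\exists u\,\big(\varphi(u)\wedge\forall v<u\,\tau(v)\big).
\end{equation*}
The formula $(\tau(v)\rightarrow r)\rightarrow r$ is intuitionistically valid, and $\psi\mapsto((\psi\rightarrow r)\rightarrow r)$ preserves conjunctions. By induction on $u$, therefore, $T\vdash((\forall v<u\,\tau(v))\rightarrow r)\rightarrow r$. This gives (O1). Distinguishing the cases $u\le n$ and $u>n$, we get $d\le\varphi(0)\vee\dots\vee\varphi(n)\vee\tau(n)$. This gives (O2).

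Conversely, let $h$ overspill $J$. It suffices to prove $h\in\omega(J)$. Take the chain construction for $h$ and put $r:=\exists x\theta(x)$. By Lemma \ref{markers} (a), $\theta(n)\le r\le\theta(n)\vee\neg\theta(n)$. So there are a sentence $d$ satisfying (O1) and sentences $c_n\in J$ with
\begin{equation}\label{cases}
T\vdash h\wedge d\rightarrow c_n\vee\neg\theta(n)\vee(\neg\theta(n)\rightarrow r).
\end{equation}
Lemma \ref{markers} (a) and (K1)--(K4) yield
\begin{equation}\label{other}
T\vdash x\neq j\rightarrow K_j\neg\theta(x).
\end{equation}

\textit{Claim 1: $T\vdash\neg(n\Vdash r)$, for each $n$.} If $n\Vdash r$, then Lemma \ref{chain} (b) gives an $x$ with $K_n\theta(x)$ and $K_{n+1}\theta(x)$. Now $x\neq n$ or $x\neq n+1$. By \eqref{other} we obtain $K_n\bot$ or $K_{n+1}\bot$, contrary to (K5).

\textit{Claim 2: $T\vdash h\wedge(n\Vdash d)\wedge\neg\theta(n)\rightarrow c_n$, for each $n$.} Assume the antecedent. By Lemma \ref{chain} (c) and (d), node $n$ forces one of the three disjuncts in \eqref{cases}. The first yields $c_n$. The second yields $K_n\neg\theta(n)$, contrary to (K4) and (K5). To exclude the third, note that $[n+1]\neg\theta(n)$ holds by \eqref{other} and the assumption $\neg\theta(n)$. By the same assumption and Lemma \ref{chain} (b), no node forces $\theta(n)$. Thus $n+1\Vdash\neg\theta(n)$. The third disjunct would give $n+1\Vdash r$, contrary to Claim 1.

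Now consider the formula
\begin{equation*}
\varphi(i):=h\wedge r\wedge(i\Vdash d).
\end{equation*}
We have $r\le\neg\theta(n)\vee\neg\theta(n+1)$. So Claim 2 and Lemma \ref{chain} (a) give $\varphi(n)\le c_n\vee c_{n+1}$, and $\varphi(n)\in J$.

It remains to see that $h\le\neg\neg\exists i\varphi(i)$. Argue in $T$ and assume $h$, $\neg\exists i\varphi(i)$ and $r$. Then no node forces $d$. Moreover $[0]r$ holds by (K4), and hence so does $[0](d\rightarrow r)$. Thus node $0$ forces $d\rightarrow r$. It also forces $h$. By (O1) and Lemma \ref{chain} (d) it forces $r$, contrary to Claim 1. We have shown $h\wedge\neg\exists i\varphi(i)\le\neg r$, and $\neg r=0$ by Lemma \ref{markers} (a).
\end{proof}

\section{Definability of truth and some consequences}

Call an ultrafilter $V$ of $H_T$ \textit{standard} if $\exists x\varphi(x)\in V$ always implies $\varphi(n)\in V$ for some $n$. This property of $V$ turns out not to depend on the labeling of the elements by sentences.

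\begin{theorem}\label{implicit}
Let $T$ be a $\neg$-extension and $V$ an ultrafilter of $H_T$.\\
(a) $V$ is standard iff no element of $V$ overspills $H_T\smallsetminus V$.\\
(b) Suppose that $V$ contains the theorems of $\PA$, as is automatic if $T$ proves $\DNS$. Then the condition in (a) holds iff $V$ consists exactly of the true sentences.
\end{theorem}

\begin{proof}
(a) The set $J=H_T\smallsetminus V$ is an ideal, and $a\in V$ iff $\neg\neg a\in V$. So $V$ is standard iff $V\cap\omega(J)=\varnothing$. Now apply Theorem \ref{omega}.

(b) Membership in an ultrafilter respects the classical truth tables, and $\HA$ decides atomic sentences correctly. By induction, a standard $V$ therefore contains a $\forall$-free sentence iff that sentence is true. If $V$ contains $\PA$, it contains every sentence $\varphi\leftrightarrow\varphi^\exists$, and the equivalence extends to all sentences. The converse is obvious.
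\end{proof}

The condition can be written in Lewitzka's modal language with propositional quantifiers added. There $\square(a\rightarrow b)$ expresses $a\le b$, and a variable outside the scope of $\square$ expresses that its value lies in $\mathit{TRUE}$. Consider the sentence
\begin{equation}\label{std}
\begin{split}
\neg\exists h\Big(h\wedge\forall r\exists d\Big[&\square(h\wedge(d\rightarrow r)\rightarrow r)\ \wedge\\
&\forall b\Big(\square(b\rightarrow r)\wedge\square(r\rightarrow b\vee\neg b)\rightarrow\\
&\quad\exists c\big(\neg c\wedge\square(h\wedge d\rightarrow c\vee\neg b\vee(\neg b\rightarrow r))\big)\Big)\Big]\Big).
\end{split}
\end{equation}
No quantifier occurs under $\square$, so the quantifiers can be read classically, ranging over the universe of the model. Theorem \ref{implicit} immediately gives:

\begin{corollary}
Let $T$ be $\HA$ or $\HA+\DNS$, and let $V$ be a completion of $\PA$. The $EL5$-model $\mathcal M_T(V)$ satisfies \eqref{std} iff $V$ is true arithmetic.
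\end{corollary}

For $T=\HA$, the hypothesis in Theorem \ref{implicit} (b) cannot be omitted. The sentences realizable in Kleene's sense form a standard ultrafilter of $H_\HA$, and it contains the negation of a universally quantified instance of \textit{tertium non datur}.

Truth can also be described without a predicate for an ultrafilter. Following Rosser \cite{ros}, we iterate the $\omega$-rule: $J_0:=\{0\}$ and $J_{m+1}:=\omega(J_m)$. A theory is \textit{sound} if all its theorems are true in $\mathbb N$.

\begin{theorem}\label{type}
There is a recursive sequence of parameter-free first-order formulas in the language $\{\le\}$ that define $J_0,J_1,\dots$ in $H_T$, for every $\neg$-extension $T$. If $T$ is sound and $\varphi$ is a $\forall$-free sentence, then
\begin{equation*}
\mathbb N\vDash\varphi\quad\Longleftrightarrow\quad\varphi\notin J_m\text{ for all }m.
\end{equation*}
If $T$ is sound and proves $\DNS$, this holds for all sentences. In neither case can the right-hand side be replaced by one first-order formula, even with parameters.
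\end{theorem}

\begin{proof}
The formulas are obtained by iterating Theorem \ref{omega}. If $T$ is sound and $J$ contains no true sentence, then neither does $\omega(J)$. This gives the implication from left to right.

For the converse, we show that for each $\forall$-free formula $\varphi(\vec x)$ there is an $m$ such that $J_m$ contains every false sentence of the form $\varphi(\vec n)$ or $\neg\varphi(\vec n)$. For atomic formulas and $\bot$, take $m=0$. Each $J_m$ induces an ideal of the Boolean algebra $H_T/{\approx}$, and the assertion says that $\varphi(\vec n)$ equals its truth value modulo that ideal. It is therefore preserved by the connectives. If $m$ works for $\varphi$, then $m+1$ works for $\exists y\varphi$. Under $\DNS$, use $\varphi\approx\varphi^\exists$.

Finally, $\le$ is an r.e.\ relation on sentences. Every definable subset of $H_T$ is thus an arithmetical set of sentences, and the last assertion follows from Tarski's theorem.
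\end{proof}

The second paragraph of this proof does not use soundness. It follows that $C^{\neg\neg}$ is sound iff $1\notin J_m$ for all $m$. So the first-order theory of the partial order $H_{C^{\neg\neg}}$ determines whether the classical theory $C$ is sound.

\section{Rigidity modulo the $\omega$-rule}

We now pass from the truth value of a sentence to its content. Let $\alpha\colon H_S\rightarrow H_T$ be an order isomorphism. It preserves the Heyting operations, and by Theorem \ref{omega} it maps $I_S$ onto $I_T$. We do not assume that $\alpha$ is recursive. As in Shavrukov's work \cite{sha93}, effectiveness on a part of the algebra will come from fixing finitely many values of $\alpha$ and searching for proofs.

We need an independent formula in the sense of Mostowski \cite{mos}. Apply Lemma \ref{markers} to $S$ with $\kappa:=(0=0)$. Each $\theta(m)$ is then consistent with $S$. Put $\zeta(x):=\exists s(\theta(s)\wedge x\in s)$. The theory $S+\theta(m)$ proves $\zeta(n)$ if $n$ belongs to the finite set coded by $m$, and proves $\neg\zeta(n)$ otherwise. Let
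\begin{equation*}
\varepsilon_0:=\zeta(0),\qquad\varepsilon_1:=\neg\zeta(0),\qquad\delta:=\varepsilon_0\vee\varepsilon_1,\qquad\eta(x):=\zeta(x+1).
\end{equation*}
By compactness, for each $e\in\{0,1\}$ and each $X\subseteq\mathbb N$ there is an ultrafilter $W$ of $H_S$ with $\varepsilon_e\in W$ and $X=\{n\mid\eta(n)\in W\}$.

Given $e\in\{0,1\}$ and a formula $\varphi(x)$, define
\begin{equation*}
\mu(x):=(\varepsilon_e\wedge\eta(x))\vee(\varepsilon_{1-e}\wedge\varphi(x)),\qquad\lambda:=\forall x\,(\delta\vee\neg\mu(x)\vee\neg\neg\mu(x)).
\end{equation*}
Call $b\in H_S$ \textit{linked}, with respect to $(e,\varphi)$, if $\lambda\le\delta\vee\neg b\vee\neg\neg b$. Each $\mu(n)$ is linked, and the linked elements are closed under the Heyting operations. The next lemma shows that the single element $\lambda$ records the whole correspondence between $\varepsilon_e\wedge\eta(n)$ and $\varepsilon_{1-e}\wedge\varphi(n)$.

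\begin{lemma}\label{link}
(a) If $\lambda\le\delta\vee\neg b$, then $b\wedge\varepsilon_{1-e}=0$.\\
(b) If $b$ and $b'$ are linked and $b\wedge\varepsilon_e\approx b'\wedge\varepsilon_e$, then $b\approx b'$.
\end{lemma}

\begin{proof}
Suppose $b\wedge\varepsilon_{1-e}\neq0$, and let $V$ be an ultrafilter containing this element. Choose an ultrafilter $W$ with $\varepsilon_e\in W$ such that $\eta(n)\in W$ iff $\varphi(n)\in V$. Then $\mu(n)\in W$ iff $\mu(n)\in V$. By Kripke completeness, the theories $V$ and $W$ have models. Join them by a new root with domain $\mathbb N$. By (F3), this is a model of $S$.

All old nodes force $\delta$. For each $n$, the two old models either both force $\neg\mu(n)$ or both force $\neg\neg\mu(n)$, and then the root does so too. Hence the root forces $\lambda$. It does not force $\delta$, since the incompatible sentences $\varepsilon_0$ and $\varepsilon_1$ are each forced somewhere above it. It does not force $\neg b$, since $b\in V$. This proves (a).

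If in addition $b\wedge\varepsilon_e=0$, then $\neg b\in W$. So the root does not force $\neg\neg b$ either, and $b$ is not linked. Consequently, a linked $b$ with $b\wedge\varepsilon_e=0$ satisfies $b\wedge\varepsilon_{1-e}=0$, and hence $b=0$ because $\delta\approx1$. Applying this to $b\oplus b'$ proves (b).
\end{proof}

\begin{theorem}\label{uniform}
Let $S,T$ be $\neg$-extensions and $\alpha\colon H_S\rightarrow H_T$ an isomorphism. For every formula $\varphi(\vec x)$ there is a formula $\varphi^\alpha(\vec x)$ with $\alpha(\varphi(\vec n))\approx\varphi^\alpha(\vec n)$ for all $\vec n$.
\end{theorem}

\begin{proof}
By pairing, it suffices to treat one variable. For a pair $(e,\varphi)$, fix representatives of $\alpha\lambda$, $\alpha\delta$, $\alpha\varepsilon_0$ and $\alpha\varepsilon_1$, and consider the following procedure. Given a sentence $\psi$, search for a sentence $\psi'$ and for $T$-proofs showing that
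\begin{equation}\label{search}
\alpha\lambda\le\alpha\delta\vee\neg\psi'\vee\neg\neg\psi'\qquad\text{and}\qquad\psi'\wedge\alpha\varepsilon_e\approx\psi.
\end{equation}
Suppose that $\psi\approx\alpha(\varepsilon_e\wedge\eta(n))$. Then the search terminates, since any representative of $\alpha(\mu(n))$ satisfies \eqref{search}. Whichever $\psi'$ is found, $\alpha^{-1}\psi'$ is linked, and Lemma \ref{link} (b) gives $\psi'\approx\alpha(\mu(n))$. Hence
\begin{equation}\label{output}
\psi'\wedge\alpha\varepsilon_{1-e}\approx\alpha(\varepsilon_{1-e}\wedge\varphi(n)).
\end{equation}

Start with a representative of $\alpha(\varepsilon_0\wedge\eta(0))$. Alternate the procedures for the two pairs $(0,\eta(x))$ and $(1,\eta(x+1))$, each time using the left-hand side of \eqref{output} as the next input. This computes, up to $\approx$, representatives of the images of
\begin{equation*}
\varepsilon_0\wedge\eta(0),\quad\varepsilon_1\wedge\eta(0),\quad\varepsilon_0\wedge\eta(1),\quad\varepsilon_1\wedge\eta(1),\quad\dots
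\end{equation*}

Now take the given $\varphi$ and fix $e$. Feeding the representative for $\varepsilon_e\wedge\eta(n)$ into the procedure for $(e,\varphi)$, we get a recursive sequence of sentences $\psi'_n$ satisfying \eqref{output} and the inequality in \eqref{search}. Lemma \ref{bounded}, applied in $T$ to $\chi=\alpha\lambda$, provides one formula $\beta$ such that, for all $n$,
\begin{equation*}
\alpha\lambda\le\alpha\delta\vee z_n,\qquad\text{where }z_n:=\big(\neg\psi'_n\leftrightarrow\beta(\gn{\neg\psi'_n})\big).
\end{equation*}
Lemma \ref{link} (a), with $b=\alpha^{-1}(\neg z_n)$, gives $\neg z_n\wedge\alpha\varepsilon_{1-e}=0$. Together with \eqref{output}, this yields
\begin{equation*}
\alpha(\varepsilon_{1-e}\wedge\varphi(n))\approx\alpha\varepsilon_{1-e}\wedge\neg\beta(\gn{\neg\psi'_n}).
\end{equation*}
Let $G$ represent $n\mapsto\gn{\neg\psi'_n}$ as in (F1), and put $\rho_e(x):=\alpha\varepsilon_{1-e}\wedge\exists v(G(x,v)\wedge\neg\beta(v))$. Then $\rho_e(n)\approx\alpha(\varepsilon_{1-e}\wedge\varphi(n))$. Since $\varepsilon_0\vee\varepsilon_1\approx1$, the formula $\varphi^\alpha:=\rho_0\vee\rho_1$ is as required.
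\end{proof}

In the main theorem, a sentence denotes an element of $H_S$ when it is the argument of $\alpha$, and an element of $H_T$ otherwise.

\begin{theorem}[Rigidity modulo the $\omega$-rule]\label{rigid}
Let $S,T$ be $\neg$-extensions and $\alpha\colon H_S\rightarrow H_T$ an isomorphism. Then $\varphi\oplus\alpha\varphi$ is $\omega$-inconsistent in $H_T$, for every $\forall$-free sentence $\varphi$. If $S$ and $T$ prove $\DNS$, this holds for every sentence $\varphi$.
\end{theorem}

\begin{proof}
We begin with an observation about an arbitrary formula $\sigma$:
\begin{equation}\label{collect}
\text{if $c\in I_T$ and $\sigma(\vec n)\le\neg\neg c$ for all $\vec n$, then }\exists\vec x\sigma(\vec x)\in I_T.
\end{equation}
Indeed, all instances of $\sigma\wedge\neg c$ are $0$. So $c':=\exists\vec x(\sigma\wedge\neg c)$ lies in $I_T$, and $\exists\vec x\sigma\le\neg\neg(c\vee c')$. The same observation holds for $S$.

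We prove the following by induction on $\forall$-free formulas $\varphi(\vec x)$. The point is that $c$ does not depend on $\vec n$.
\begin{equation}\label{ind}
\text{There is $c\in I_T$ with }\varphi(\vec n)\oplus\alpha(\varphi(\vec n))\le\neg\neg c\text{ for all }\vec n.
\end{equation}
An instance of an atomic formula, or of $\bot$, is $1$ in both algebras or $0$ in both, so $c=0$ will do. For a binary connective, take the join of the two elements $c$ and compute in $H_T/{\approx}$.

Let $\psi(\vec x)=\exists y\varphi(\vec x,y)$, where $c$ witnesses \eqref{ind} for $\varphi$. Take $\psi^\alpha$ from Theorem \ref{uniform}. Since $\alpha(\varphi(\vec n,m))\le\alpha(\psi(\vec n))\approx\psi^\alpha(\vec n)$, we have
\begin{equation*}
\varphi(\vec n,m)\wedge\neg\psi^\alpha(\vec n)\ \le\ \varphi(\vec n,m)\wedge\neg\alpha(\varphi(\vec n,m))\ \le\ \neg\neg c
\end{equation*}
for all $\vec n,m$. By \eqref{collect}, the sentence $c_1:=\exists\vec x\exists y(\varphi(\vec x,y)\wedge\neg\psi^\alpha(\vec x))$ lies in $I_T$. By its definition,
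\begin{equation}\label{half}
\psi(\vec n)\wedge\neg\alpha(\psi(\vec n))\le c_1\quad\text{for all }\vec n.
\end{equation}

For the other half of the symmetric difference we use $\alpha^{-1}$. By Theorem \ref{omega}, $\alpha^{-1}c\in I_S$. Applying $\alpha^{-1}$ to \eqref{ind} therefore shows that $\varphi$ satisfies \eqref{ind} for the isomorphism $\alpha^{-1}$ as well. The argument that gave \eqref{half} now gives $c_2\in I_S$ such that $\psi(\vec n)\wedge\neg\alpha^{-1}(\psi(\vec n))\le c_2$ in $H_S$, for all $\vec n$. Applying $\alpha$, we obtain
\begin{equation*}
\alpha(\psi(\vec n))\wedge\neg\psi(\vec n)\le\alpha c_2\quad\text{for all }\vec n.
\end{equation*}
By Theorem \ref{omega} again, $\alpha c_2\in I_T$. Thus $c_1\vee\alpha c_2$ witnesses \eqref{ind} for $\psi$, and the induction is complete.

If both theories prove $\DNS$, then $\varphi\approx\varphi^\exists$ in both algebras, and the second assertion follows from the first.
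\end{proof}

\begin{corollary}\label{auto}
Let $\alpha$ be an automorphism of $H_T$ and $\varphi$ a sentence. Assume one of the following:\\
(a) $T=\HA+\DNS$;\\
(b) $T=\HA$, and $\varphi$ is $\forall$-free or negative;\\
(c) $T=\HA$, and $\alpha$ maps the filter $\mathit{BEL}$ of theorems of $\PA$ into itself.\\
Then $\PA+\neg(\varphi\leftrightarrow\alpha\varphi)$ is $\omega$-inconsistent. In particular, $\varphi$ and $\alpha\varphi$ have the same truth value.
\end{corollary}

\begin{proof}
Since $T\subseteq\PA$, the theory $\PA+a$ is $\omega$-inconsistent for each $a\in I_T$. So (a) and (b) follow from Theorem \ref{rigid}. In case (c), $\PA$ proves both $\varphi\leftrightarrow\varphi^\exists$ and $\alpha\varphi\leftrightarrow\alpha(\varphi^\exists)$, and we apply (b) to $\varphi^\exists$.
\end{proof}

This is strictly more information than the truth value. In cases (a) and (c), $\alpha$ fixes every completion of $\PA$ each of whose sentences is $\omega$-consistent with $\PA$. There are infinitely many such completions. Otherwise one true sentence would isolate true arithmetic among them, and truth would be arithmetical, because $\omega$-inconsistency is.

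For isomorphisms between different theories we obtain the following contrast with the theorem of Pour-El and Kripke.

\begin{corollary}
Let $C$ and $D$ be consistent r.e.\ extensions of $\PA$ in the language of arithmetic. If $H_{C^{\neg\neg}}\cong H_{D^{\neg\neg}}$, then for every sentence $\varphi$, the theory $C+\varphi$ is $\omega$-consistent iff $D+\varphi$ is.
\end{corollary}

\begin{proof}
Let $S=C^{\neg\neg}$ and $T=D^{\neg\neg}$, and let $\alpha$ be an isomorphism. By Theorem \ref{omega}, $\varphi\in I_S$ iff $\alpha\varphi\in I_T$. By Theorem \ref{rigid}, $\alpha\varphi\in I_T$ iff $\varphi\in I_T$.
\end{proof}

Two questions are not settled here. We do not know whether every automorphism of $H_\HA$ preserves the filter of theorems of $\PA$, which would remove the restrictions in Corollary \ref{auto} (b) and (c). Nor do we know whether $H_\HA$ or $H_{\HA+\DNS}$ has any automorphism other than the identity.

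\begin{thebibliography}{99}

\bibitem{bekvis} L. Beklemishev and A. Visser, \textit{Problems in the logic of provability}, in: Mathematical Problems from Applied Logic I, Springer, 2006, pp. 77--136.

\bibitem{engzay} M. Engler and B. Zayton, \textit{Rigid theories}, arXiv:2611.16067, 2026.

\bibitem{fef} S. Feferman, \textit{Arithmetization of metamathematics in a general setting}, Fundamenta Mathematicae 49, 35--92, 1960.

\bibitem{fri} H. Friedman, \textit{The disjunction property implies the numerical existence property}, Proceedings of the National Academy of Sciences USA 72(8), 2877--2878, 1975.

\bibitem{gua} D. Guaspari, \textit{Partially conservative extensions of arithmetic}, Transactions of the American Mathematical Society 254, 47--68, 1979.

\bibitem{jonvis} D. de Jongh and A. Visser, \textit{Embeddings of Heyting algebras}, in: Logic: from Foundations to Applications, Oxford University Press, 1996, pp. 187--213.

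\bibitem{kol} E. A. Kolmakov, \textit{On Shavrukov's non-isomorphism theorem for diagonalizable algebras}, The Review of Symbolic Logic 17(1), 206--243, 2024.

\bibitem{lewjlc} S. Lewitzka, \textit{A modal logic amalgam of classical and intuitionistic propositional logic}, Journal of Logic and Computation 27(1), 201--212, 2017.

\bibitem{lewigpl} S. Lewitzka, \textit{Epistemic extensions of combined classical and intuitionistic propositional logic}, Logic Journal of the IGPL 25(3), 2017; arXiv:1611.01429.

\bibitem{lewapal} S. Lewitzka, \textit{Reasoning about proof and knowledge}, Annals of Pure and Applied Logic 170(2), 218--250, 2019.

\bibitem{mos} A. Mostowski, \textit{A generalization of the incompleteness theorem}, Fundamenta Mathematicae 49, 205--232, 1961.

\bibitem{onover} A. Onoprienko and N. Vereshchagin, \textit{Arithmetical and set-theoretic semantics of the logic of problems and propositions}, arXiv:2611.18300, 2026.

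\bibitem{poukri} M. B. Pour-El and S. Kripke, \textit{Deduction-preserving ``recursive isomorphisms'' between theories}, Fundamenta Mathematicae 61, 141--163, 1967.

\bibitem{pro} T. Protopopescu, \textit{An arithmetical interpretation of verification and intuitionistic knowledge}, arXiv:1601.03059, 2016.

\bibitem{ros} B. Rosser, \textit{G\"odel theorems for non-constructive logics}, The Journal of Symbolic Logic 2(3), 129--137, 1937.

\bibitem{sha93} V. Yu. Shavrukov, \textit{A note on the diagonalizable algebras of PA and ZF}, Annals of Pure and Applied Logic 61, 161--173, 1993.

\bibitem{sha97} V. Yu. Shavrukov, \textit{Isomorphisms of diagonalizable algebras}, Theoria 63(3), 210--221, 1997.

\bibitem{smo} C. Smory\'nski, \textit{Applications of Kripke models}, in \cite{tro}, pp. 324--391.

\bibitem{tro} A. S. Troelstra (ed.), \textit{Metamathematical Investigation of Intuitionistic Arithmetic and Analysis}, Lecture Notes in Mathematics 344, Springer, 1973.

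\bibitem{vis82} A. Visser, \textit{On the completeness principle: a study of provability in Heyting's arithmetic and extensions}, Annals of Mathematical Logic 22(3), 263--295, 1982.

\bibitem{vis99} A. Visser, \textit{Rules and arithmetics}, Notre Dame Journal of Formal Logic 40(1), 116--140, 1999.

\bibitem{vis02} A. Visser, \textit{Substitutions of $\Sigma^0_1$-sentences: explorations between intuitionistic propositional logic and intuitionistic arithmetic}, Annals of Pure and Applied Logic 114, 227--271, 2002.

\end{thebibliography}
\end{document}
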